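\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mom}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{\bfseries Recovery of Binary Signals from the Optimal Number of Structured Biased Measurements, up to Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

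\begin{abstract}
We consider a binary signal of length $N$ with $s$ ones or $s$ zeros, measured by a partial random circulant or Toeplitz matrix whose entries have mean $\mu$ and variance $\sigma^2$. Put $k=s+\sigma^2/\mu^2$. Keiper showed that of the order of $k\log N$ measurements suffice for box-constrained least squares. We show that $(2+o(1))\,k\log(N/k)$ measurements suffice as $k$ and $N/k$ grow. This holds for every set of rows, every signal and every sub-Gaussian generator, with no further relation between $k$ and $N$. In particular, linear sparsity is allowed. The reconstruction is stable in $\ell_1$. For Gaussian generators we prove that stable recovery fails below this number, again for every set of rows and every signal.
\end{abstract}

\section{Introduction}

Compressed sensing asks when a structured vector $x_0\in\R^N$ can be computed from $M<N$ linear measurements $y=Ax_0$. Here the structure is that $x_0\in\{0,1\}^N$ and that one of the two values is rare. The matrix $A$ is a convolution with a random sequence of nonzero mean, observed on a prescribed set $\Theta$ of positions. Keiper \cite{Kei} proved that such a signal, with $s$ ones or $s$ zeros, is recovered from a number of measurements of order $s\log N$.

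For a matrix with independent Gaussian entries the benchmark is $2s\log(N/s)$ \cite{DT}. The difference matters most for large $s$. If $M$ is a fixed fraction of $N$, the benchmark allows $s$ to be proportional to $N$, whereas the bound $s\log N$ stops at $N/\log N$. The purpose of this paper is to close this gap, including the constant.

Let us recall the closest results for structured matrices. They concern centered matrices and basis pursuit for real signals. For arbitrary $\Theta$, of the order of $s\log N$ samples of a random convolution recover a fixed signal \cite{JR}, and $s\log^2s\log^2N$ samples give the restricted isometry property \cite{KMR}. For \emph{random} $\Theta$, Mendelson, Rauhut and Ward \cite{MRW} reach the order $s\log(eN/s)$ when $s\lesssim\sqrt{N/\log N}$, and lose logarithmic factors above that; see also \cite{HPX}. Recently Chen, Zhang, Ji, Dong and Liu obtained linear sparsity \cite{Chen1} and the Gaussian phase transition \cite{Chen2} for large classes of structured matrices, in both cases for signals with \emph{random} support. In the present paper, as in \cite{Kei}, both $\Theta$ and the signal are deterministic and arbitrary.

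\subsection{Preliminaries}
We write $[N]=\{1,\dots,N\}$ and identify this set with $\Z_N$ when indices are added. The all-ones vector is $\one$ and the indicator of a set $S$ is $\one_S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Entries are written $x_i$ or $x(i)$, and $x*z$ is the cyclic convolution. For a matrix $H$, the adjoint is $H^*$, the operator norm is $\|H\|$ and the Hilbert--Schmidt norm is $\|H\|_{\HS}$. Logarithms are natural.

For a random scalar or vector $X$ and an event $G$ we put
\[
\mom{X}_p=(\E\|X\|_2^p)^{1/p},\qquad \mom{X}_{p,G}=\mom{X\one_G}_p .
\]
By Minkowski's inequality, $\mom{X}_{p,G}^2\le\sum_l\mom{X_l}_{p,G}^2$ for $p\ge2$. We use this without comment.

\begin{definition}
Let $b$ be a vector of independent random variables. A function of $b$ has \emph{degree at most $D$} if it is a finite sum of functions, each of which has finite moments of all orders and depends on at most $D$ entries of $b$. A random vector has degree at most $D$ if all its entries do.
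\end{definition}

The degree of a product is at most the sum of the degrees of the factors.

\subsection{Reconstruction of Binary Signals}
We study \emph{box-constrained basis pursuit},
\begin{equation}\label{Pbin}
\min\|x\|_1\quad\text{subject to}\quad Ax=y,\quad x\in[0,1]^N,
\end{equation}
whose Gaussian phase transition was computed in \cite{Sto,KKLP}, and \emph{box-constrained least squares},
\begin{equation}\label{LS}
\min\|Ax-y\|_2\quad\text{subject to}\quad x\in[0,1]^N .
\end{equation}
For $y=Ax_0$, the signal $x_0$ is the unique solution of \eqref{LS} exactly when no other point of the cube has the same measurements. In that case it is also the unique solution of \eqref{Pbin}. Flinth and Keiper \cite{FK} showed that a bias in the entries of $A$ produces this situation for sparse and dense signals alike. A related effect for nonnegative signals appears in \cite{KJ,SJC}. These three papers assume independent rows.

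\subsection{Biased Random Matrices}
Let $\Theta\subset[N]$ have $M$ elements. For $g\in\R^{\Z_N}$ define the partial circulant matrix
\[
\Phi(g)=(g_{i-l})_{l\in\Theta,\ i\in\Z_N}.
\]
We consider the biased circulant and Toeplitz matrices
\begin{equation}\label{model}
A=\mu\one\one^*+\Phi(b)\qquad\text{and}\qquad A=\mu\one\one^*+(b_{i-l})_{l\in\Theta,\ i\in[N]},
\end{equation}
where $\mu>0$. In the second case $b=(b_{-N+1},\dots,b_{N-1})$ and indices are not reduced modulo $N$. The entries of the \emph{generator} $b$ are always independent, with
\[
\E b_v=0,\qquad \E b_v^2=\sigma^2>0,\qquad \sup_{p\ge1}p^{-1/2}\mom{b_v}_p\le R .
\]
The Toeplitz matrix consists of the first $N$ columns of a biased partial circulant matrix on $\Z_{2N-1}$.

Throughout, $x_0\in\{0,1\}^N$ is fixed and not constant, and
\begin{equation}\label{defk}
s=\min(\|x_0\|_0,\,N-\|x_0\|_0),\qquad k=s+\frac{\sigma^2}{\mu^2}.
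\end{equation}

\begin{theorem}[Main theorem of \cite{Kei}, constants suppressed]\label{thm:old}
If $M\gtrsim k\log(N/\varepsilon)$, then with probability at least $1-\varepsilon$ the signal $x_0$ is the unique solution of \eqref{Pbin} and \eqref{LS} for $y=Ax_0$. For $y=Ax_0+n$ with $\|n\|_2\le\eta$, the solution $x_*$ of \eqref{LS} satisfies $\|x_*-x_0\|_2\lesssim\sqrt{k/M}\,\eta/\sigma$.
\end{theorem}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$. There is a constant $C$, depending only on $\delta$ and $R/\sigma$, with the following property. Let $A$ be either matrix in \eqref{model}, with arbitrary $\Theta$. Let $\varepsilon\in(0,1)$, $k\le N$ and
\begin{equation}\label{cond}
M\ \ge\ (2+\delta)\,k\log\frac Nk+C\Big(k\log\frac2\varepsilon+\log N\Big).
\end{equation}
Then the following statements hold with probability at least $1-\varepsilon$.
\begin{enumerate}
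\item The signal $x_0$ is the unique solution of \eqref{Pbin} and of \eqref{LS} for $y=Ax_0$.
\item For every $n$ with $\|n\|_2\le\eta$, every solution $x_*$ of \eqref{LS} for $y=Ax_0+n$ satisfies
\begin{equation}\label{stab}
\|x_*-x_0\|_1\le C\sqrt{\frac kM}\,\frac\eta\sigma .
\end{equation}
\end{enumerate}
\end{theorem}

The right-hand side of \eqref{cond} is of order $k\log(2N/(k\varepsilon))$, so Theorem \ref{thm:old} follows up to constants. For a fixed ratio $M/N$ and fixed $\varepsilon$, the admissible sparsity is now proportional to $N$. If $\varepsilon$ is fixed and both $k$ and $N/k$ tend to infinity, at any rates, the sufficient number is $(2+o(1))k\log(N/k)$, whatever the distribution of the generator.

The next theorem shows that neither the constant $2$ nor the way the bias enters can be improved.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1]$. There are $C,c>0$, depending only on $\delta$, with the following property. Let $A$ be either matrix in \eqref{model}, with Gaussian generator and arbitrary $\Theta$. Suppose that $N/k\ge C$ and
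\[
M\le(2-\delta)\,k\log\frac Nk .
\]
Then each of the following holds with probability at least $1-(k/N)^c$.
\begin{enumerate}
\item There is $x\in[0,1]^N$ with $\|x-x_0\|_1\ge k$ and $\|Ax-Ax_0\|_2\le\sigma k\,(k/N)^c$.
\item If moreover $N/k\ge(\log N)^C$, there is $x\in[0,1]^N$ with $x\ne x_0$ and $Ax=Ax_0$.
\end{enumerate}
Part ii) remains true if $k$ is replaced by $s$ in the hypotheses and in the probability. In that case $x$ can be chosen with $\|x\|_1=\|x_0\|_1$, so that \eqref{Pbin} fails as well.
\end{theorem}

For $M\ge k$, Part i) says that \eqref{stab} fails by a power of $N/k$. Thus, for Gaussian generators, $2k\log(N/k)$ is the threshold of stable recovery by \eqref{LS} for every $\Theta$ and every $x_0$, whenever $k\to\infty$ and $N/k\to\infty$. It is also the threshold of exact recovery if $\log(N/k)/\log\log N\to\infty$. Remark \ref{rem:periodic} removes this last condition for periodic $\Theta$ and $x_0$.

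\section{Proof of Theorem \ref{thm:main}}

Dividing $A$ by $\sigma$, we assume from now on that $\sigma=1$. Let $S$ be a set of size $s$ with $x_0\in\{\one_S,\one-\one_S\}$. Put $\xi_i=1$ for $i\in S$ and $\xi_i=-1$ otherwise. As in \cite{FK,Kei} we look for a dual certificate. The following fact is contained in the proof of \cite[Proposition 3.4]{FK}.

\begin{proposition}\label{prop:cert}
Suppose that $\xi_i(A^*\nu)_i\ge t>0$ for all $i\in[N]$. Then every $x\in[0,1]^N$ satisfies
$t\|x-x_0\|_1\le\|\nu\|_2\|A(x-x_0)\|_2$.
\end{proposition}

\begin{proof}
The numbers $\xi_i(x-x_0)_i$ are all nonnegative or all nonpositive. Hence $t\|x-x_0\|_1\le|\ip{A^*\nu,x-x_0}|$.
\end{proof}

The main work is to prove the next statement.

\begin{proposition}\label{prop:exist}
Let $\delta\in(0,1]$. There are $C_0,c,\gamma>0$, depending only on $\delta$ and $R$, with the following property. Let $A=\mu\one\one^*+\Phi(b)$ and let $S\subset\Z_N$ have $s\ge1$ elements. Let $k$ be any number such that
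\begin{equation}\label{km}
k\ge\max(C_0,\ s+\mu^{-2}),\qquad m:=\frac Mk\ge\max\Big(C_0,\ (2+\delta)\log\frac Nk\Big).
\end{equation}
Then with probability at least $1-e^{-cm}$ there is $\nu\in\R^\Theta$ with $\|\nu\|_2\le3/\sqrt m$ and $\xi_i(A^*\nu)_i\ge\gamma/2$ for all $i$.
\end{proposition}

We start from the certificate of \cite{FK,Kei}, with a different offset. Each of the $N$ inequalities then fails with probability exponentially small in $m$. When $m$ is much smaller than $\log N$, a union bound is not available, and we repair the violated inequalities in rounds. Repairs that use fresh randomness in each round go back to the golfing scheme of Gross \cite{Gro} and to the perceptron algorithm of Kim and Roche \cite{KR}; see also \cite{ALS}. A version with geometrically decreasing error budgets is used in \cite[Lemma 1]{Chen1}.

These constructions use independent blocks of rows or columns, which a convolution with fixed $\Theta$ need not have. We split the \emph{generator} instead. Each correction is then convolved with the earlier parts of the generator, on which it depends. Bounding this convolution by its operator norm would bring back a factor $\log N$. We avoid this by using corrections of low degree.

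We recall three probabilistic tools.

\begin{theorem}[\cite{Ver}, \cite{RV}, \cite{Fin}]\label{tools}
Let $g$ have independent centered entries of sub-Gaussian norm at most $R$. Let $p\ge1$, and let $C$ denote a constant depending only on $R$.
\begin{enumerate}
\item For every vector $u$, $\mom{\ip{g,u}}_p\le C\sqrt p\,\|u\|_2$.
\item (Hanson--Wright.) For every matrix $H$, $\mom{\ip{g,Hg}-\E\ip{g,Hg}}_p\le C(\sqrt p\,\|H\|_{\HS}+p\|H\|)$.
\item (Finner.) Let $f_l\ge0$ be functions of $g$ and let $k\ge1$. If each entry of $g$ enters at most $k$ of the $f_l$, then $\E\prod_lf_l\le\prod_l(\E f_l^k)^{1/k}$.
\end{enumerate}
\end{theorem}

The first lemma controls the convolution of the generator with a vector that may depend on it. Its bounds do not involve $N$. The starting point \eqref{mult} is a version, for product measures, of the familiar estimate for creation and annihilation operators. Put $\tilde b_v=b_v\one_{\{|b_v|\le\sqrt M\}}$.

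\begin{lemma}\label{lem:degree}
Let $T\subset\Z_N$ with $|T|\le M$, let $z=z(b)\in\R^{\Z_N}$ have degree at most $D$, and let $p\ge2$ be even.
\begin{enumerate}
\item We have $\mom{\tilde b_T*z}_p\le3p(D+1)\sqrt M\,\mom{z}_p$.
\item Let $\zeta>0$ and let $L$ be a positive integer with $\mom{z}_2\le e^L\zeta$. Then
\[
\mom{\tilde b_T*z}_{p,\{\|z\|_2\le\zeta\}}\le20(D+p+L)\sqrt M\,\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat z$ be the unitary Fourier transform of $z$, and let $Z_\omega=M^{-1/2}\sum_{v\in T}\tilde b_ve^{-2\pi\mathrm i\omega v/N}$. Then
\begin{equation}\label{parseval}
\|\tilde b_T*z\|_2^2=M\sum_{\omega\in\Z_N}|Z_\omega|^2|\hat z_\omega|^2 .
\end{equation}
We claim that every complex-valued $F$ of degree at most $d$ satisfies
\begin{equation}\label{mult}
\mom{Z_\omega F}_2\le5(d+1)\mom{F}_2 .
\end{equation}
Since $|\E\tilde b_v|\le\E b_v^2/\sqrt M$, we have $|\E Z_\omega|\le1$. Write $Z_\omega-\E Z_\omega=\sum_vY_v$, where $Y_v$ is a centered function of $b_v$, $|Y_v|\le2$ and $\sum_v\E|Y_v|^2\le1$. Let $\E_v$ denote integration in $b_v$ and put $\Delta_v=I-\E_v$. The orthogonal Efron--Stein decomposition $F=\sum_{|V|\le d}F_V$ (see \cite[Chapter 8]{OD}) gives
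\[
\sum_v\mom{\Delta_vF}_2^2=\sum_V|V|\,\mom{F_V}_2^2\le d\,\mom{F}_2^2 .
\]
Let $F'$ have degree at most $d+1$. Split $F=\E_vF+\Delta_vF$, and likewise $F'$. As $\E[Y_v\,\E_vF\,\E_vF']=0$,
\[
|\E Y_vFF'|\le2\mom{\Delta_vF}_2\mom{\Delta_vF'}_2+\mom{Y_v}_2\big(\mom{F}_2\mom{\Delta_vF'}_2+\mom{\Delta_vF}_2\mom{F'}_2\big).
\]
Summing over $v$ with Cauchy--Schwarz and adding the mean of $Z_\omega$ gives $|\E Z_\omega FF'|\le5(d+1)\mom F_2\mom{F'}_2$. The choice $F'=\overline{Z_\omega F}$ proves \eqref{mult}.

Let $h=p/2$. For Part i), expand the $h$-th power of \eqref{parseval} and apply \eqref{mult} $h$ times to each product $\hat z_{\omega_1}\cdots\hat z_{\omega_h}$, which has degree at most $hD$. This gives
\[
\E\|\tilde b_T*z\|_2^p\le M^h\big(5h(D+1)\big)^p\,\E\|z\|_2^p .
\]

For Part ii), put $U=5e(D+h+L)$. Applying \eqref{mult} $h+L$ times yields
\[
\E|Z_\omega|^{p+2L}|\hat z_\omega|^2\le(U/e)^{p+2L}\,\E|\hat z_\omega|^2 .
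\]
On $\{\|z\|_2\le\zeta\}$, H\"older's inequality and the bound $|Z_\omega|^p\le U^p+U^{-2L}|Z_\omega|^{p+2L}$ give
\[
\Big(\sum_\omega|Z_\omega|^2|\hat z_\omega|^2\Big)^h\le\zeta^{p-2}\sum_\omega|Z_\omega|^p|\hat z_\omega|^2
\le\zeta^pU^p+\zeta^{p-2}U^{-2L}\sum_\omega|Z_\omega|^{p+2L}|\hat z_\omega|^2 .
\]
The right-hand side has expectation at most $2\zeta^pU^p$, which proves the claim.
\end{proof}

We now fix notation for the columns. Let $Q_ig=(g_{i-l})_{l\in\Theta}$ be the $i$-th column of $\Phi(g)$. Then $P_i=Q_i^*Q_i$ is the coordinate projection onto $i-\Theta$. Let $K=\sum_{i\in S}Q_i$, so that $Kg=\Phi(g)\one_S$. This is a $0/1$ matrix with row sums $s$ and column sums at most $s$. Each index lies in exactly $M$ of the sets $i-\Theta$. Therefore
\begin{equation}\label{K}
\|K\|\le s,\qquad\|K\|_{\HS}^2=Ms,\qquad\sum_i\|KP_i\|_{\HS}^2=M^2s .
\end{equation}
Let $\Pi=I-M^{-1}\one\one^*$ be the projection of $\R^\Theta$ onto $\one^\perp$.

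All corrections rest on the elementary inequality
\begin{equation}\label{poly}
\pm x+t(x/t)^q\ge-t\qquad(x\in\R,\ t>0,\ q\ge2\text{ even}).
\end{equation}
The polynomial $t(x/t)^q$ may be far larger than the error $x$ that it corrects. This is harmless, because the conditions on the certificate are one-sided.

The second lemma provides the initial certificate. It is the source of the constant $2$.

\begin{lemma}\label{lem:first}
There are $\gamma,\alpha\in(0,1/10)$ and $C,c>0$, depending only on $\delta$ and $R$, such that the following holds under \eqref{km} for all sufficiently large $C_0$. Let $I_0\subset\Z_N$ satisfy $|I_0\cap(i-\Theta)|\ge(1-1/m)M$ for all $i$. Put
\[
g=b_{I_0},\qquad\tau=1-2\gamma,\qquad\nu_0=M^{-1}\big(\Pi Kg-\tau\mu^{-1}\one\big).
\]
Then there is a vector $r_1=r_1(g)$ of degree at most $m$ with these properties.
\begin{enumerate}
\item $\xi_i\big(\Phi(g)^*\nu_0+r_1-\tau\one\big)_i\ge\gamma$ for all $i$.
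\item With probability at least $1-e^{-cm}$ we have $\|\nu_0\|_2\le2/\sqrt m$ and $\|r_1\|_2\le e^{-2\alpha m}\sqrt M$.
\item For all $p\ge2$ and $l\in\Theta$ we have $\mom{\nu_0(l)}_p\le C\sqrt{p/M}$ and $\mom{r_1}_p\le e^{Cmp}\sqrt M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Within this proof, constants depend only on $R$. The number $\gamma$ is chosen at the end, and $k$ and $m$ are large in terms of $\gamma$. Let $d_0=\Phi(g)^*\nu_0-\one_S$. We have
\[
\E\ip{Q_ig,Kg}=\one_S(i)\,|I_0\cap(i-\Theta)|,\qquad0\le\E\ip{Q_ig,\one}\ip{\one,Kg}\le Ms ,
\]
so $|\E d_0(i)|\le2/m$. Theorem \ref{tools}, \eqref{K} and $s+\mu^{-2}\le k$ now give
\begin{equation}\label{crude0}
\mom{d_0(i)}_p\le C\big(\sqrt{p/m}+p/m\big)\qquad(p\ge1).
\end{equation}

\medskip\noindent\textbf{Definition of $r_1$:}
Call $i$ \emph{exceptional} if $i\in S$ or $\|KP_i\|_{\HS}>M/m^2$. By \eqref{K} there are at most $2km^4$ exceptional indices. For these let $t(i)=\gamma$, and let $q(i)$ be the largest even integer not exceeding $c_0\gamma^2m$. Here $c_0\le1$ is so small that \eqref{crude0} gives $\mom{d_0(i)}_{2q(i)}\le\gamma/e$. For all other indices let $t(i)=1-3\gamma$, and let $q(i)$ be the largest even integer not exceeding $m/2$. Put
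\[
r_1(i)=\xi_i\,t(i)\big(d_0(i)/t(i)\big)^{q(i)} .
\]
This has degree at most $m$. By \eqref{poly}, the left-hand side of Part i) is at least $1-\tau-\gamma=\gamma$ for $i\in S$, and at least $\tau-t(i)\ge\gamma$ for $i\notin S$.

Theorem \ref{tools} i) gives $\mom{\nu_0(l)}_p\le C\sqrt{pk}/M$, and \eqref{crude0} gives $\mom{r_1(i)}_p\le(Cp/\gamma)^m$. Since $N\le Me^{m/2}$, Part iii) follows once $\gamma$ is fixed. We also record that
\begin{equation}\label{exc}
\E r_1(i)^2\le e^{-2q(i)}\le e^{-c_0\gamma^2m}\qquad\text{for exceptional }i .
\end{equation}

\medskip\noindent\textbf{Estimation of $\nu_0$:}
Let
\[
\mathcal U=\Big\{u\in\R^\Theta:\ \|u\|_2^2\le\frac{1+\gamma}m,\ \|u\|_\infty\le\frac\gamma m\Big\},\qquad
\Omega_0=\Big\{\dist(\nu_0,\mathcal U)\le\frac\gamma{\sqrt m}\Big\},
\]
where the distance is Euclidean. On $\Omega_0$ we have $\|\nu_0\|_2\le2/\sqrt m$. We show that $\Prb(\Omega_0^c)\le2e^{-c\gamma^2m}$.

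Write $Kg=y'+y''$, where $y'$ contains the entries of modulus at most $\gamma k/4$ and $y''$ the others. By Hanson--Wright and \eqref{K}, the centered variable $\|Kg\|_2^2-\E\|Kg\|_2^2$ has $L^p$-norm at most $CMk(\sqrt{p/m}+p/m)$. Markov's inequality with $p=c\gamma^2m$ gives
\[
\Prb\big(\|Kg\|_2^2>Ms+\gamma Mk\big)\le e^{-c\gamma^2m}.
\]
By Theorem \ref{tools} i) there is $c_1>0$ with $\E\exp(2c_1(Kg)_l^2/k)\le2$. Hence $\E\exp(c_1(y''_l)^2/k)\le1+2e^{-c_1\gamma^2k/16}$. Each entry of $g$ enters at most $k$ entries of $Kg$, so Finner's inequality gives
\[
\E\exp\big(c_1\|y''\|_2^2/k^2\big)\le\exp\big(2me^{-c_1\gamma^2k/16}\big).
\]
For large $k$ it follows that $\Prb(\|y''\|_2^2>\gamma^2Mk)\le e^{-c_1\gamma^2m/2}$.

Outside these two events, $u=M^{-1}(\Pi y'-\tau\mu^{-1}\one)$ satisfies
\[
\|u\|_2^2\le\frac{s+\gamma k+\mu^{-2}}M\le\frac{1+\gamma}m,\qquad
\|u\|_\infty\le\frac{\gamma k/2+\sqrt k}M\le\frac\gamma m,\qquad
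\|\nu_0-u\|_2\le\frac\gamma{\sqrt m}.
\]
Thus $\Omega_0$ occurs.

\medskip\noindent\textbf{Estimation of $r_1$:}
Fix a non-exceptional $i$ and let $p=2q(i)\in(m-4,m]$. Write $\nu_0=\nu'+\nu''$ with $\nu''=M^{-1}\Pi KP_ig$. Then $\nu'$ is independent of $Q_ig$, and
\[
d_0(i)=\ip{Q_ig,\nu'}+\ip{Q_ig,\nu''}.
\]
The first term is centered, so the second has mean $\E d_0(i)$. Since $\|M^{-1}\Pi KP_i\|_{\HS}\le m^{-2}$, Theorem \ref{tools} and \eqref{crude0} give
\begin{equation}\label{self}
\mom{\ip{Q_ig,\nu''}}_{2p}\le C/m,\qquad\mom{\nu''}_{2p}\le Cm^{-3/2},\qquad\mom{\ip{Q_ig,\nu'}}_{2p}\le C .
\end{equation}

Taylor's formula gives $\E e^{tg_v}\le\exp(t^2/2+C|t|^3)$ for $|t|\le1$. For a fixed $u\in\mathcal U$ we have $|pu_l|\le\gamma$, and therefore $\E\exp(\pm p\ip{Q_ig,u})\le e^{(1/2+C\gamma)p}$. With $|x|^p\le e^{-p}(e^{px}+e^{-px})$ we obtain
\[
\mom{\ip{Q_ig,u}}_p\le2^{1/p}e^{-1/2+C\gamma}.
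\]
Adding to $u$ a fixed vector of length at most $2\gamma/\sqrt m$ increases the left-hand side by at most $C\gamma$. We apply this conditionally on $\nu'$, on the event $\Omega'=\{\dist(\nu',\mathcal U)\le2\gamma/\sqrt m\}$.

On $\Omega_0\setminus\Omega'$ we have $\|\nu''\|_2>\gamma/\sqrt m$. By Cauchy--Schwarz, Markov's inequality and \eqref{self},
\[
\mom{\ip{Q_ig,\nu'}}_{p,\Omega_0\setminus\Omega'}\le C\,\Prb\big(\|\nu''\|_2>\gamma/\sqrt m\big)^{1/(2p)}\le\frac C{\gamma m}.
\]
Altogether, for $m\ge\gamma^{-2}$ we get $\mom{d_0(i)}_{p,\Omega_0}\le(1-3\gamma)e^{-1/2+C_1\gamma}$, where $C_1$ depends only on $R$.

Now fix $\gamma$ with $C_1\gamma\le\delta/12$. By \eqref{km} we have $N\le ke^{(1/2-\delta/6)m}$. Together with \eqref{exc} this yields
\[
\E\big[\one_{\Omega_0}\|r_1\|_2^2\big]\le2km^4e^{-c_0\gamma^2m}+Ne^{-(1/2-\delta/12)(m-4)}\le Me^{-5\alpha m}
\]
for a suitable $\alpha>0$ and large $m$. Markov's inequality proves Part ii).
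\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Take $\gamma$ and $\alpha$ from Lemma \ref{lem:first}. Fix an even integer $q$ with $2q/3\ge9+1/\alpha$. Constants may now depend on $\delta$ and $R$, but not on $C_0$, which is chosen last. For $j\ge1$ put
\[
\rho_j=\exp(-2^{j-1}\alpha m),\qquad t_j=2^{-j-2}\gamma .
\]
Then $\rho_{j+1}=\rho_j^2$, $\sum_j\rho_j\le2\rho_1\le1$ and $\sum_jt_j=\gamma/4$. Let $J\ge0$ be the smallest integer with $\rho_{J+1}^2\sqrt M\le\gamma/4$.

\medskip\noindent\textbf{Splitting the generator:}
There is a partition $\Z_N=I_0\cup\dots\cup I_J$ such that
\begin{equation}\label{part}
\tfrac12\rho_jM\le M_j(i):=|I_j\cap(i-\Theta)|\le2\rho_jM\qquad(i\in\Z_N,\ 1\le j\le J).
\end{equation}
For $J=0$ there is nothing to prove. If $J\ge1$, then $\rho_J^2>\gamma/(4\sqrt M)$. This implies $\rho_JM\ge cM^{3/4}$ and $m+J\le C\log M$, and hence $N\le Me^{m/2}\le M^C$. Assign each index independently to $I_j$ with probability $\rho_j$, and to $I_0$ with the remaining probability. By Chernoff's bound, \eqref{part} fails with probability at most $2NJe^{-\rho_JM/8}$. This is less than one because $M\ge C_0^2$.

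Fix such a partition. It satisfies $|I_0\cap(i-\Theta)|\ge(1-4\rho_1)M\ge(1-1/m)M$. Put $g_j=b_{I_j}$ and $g_{\le j}=g_0+\dots+g_j$, and let $\tilde g_{<j}$ be the restriction of $\tilde b$ to $I_0\cup\dots\cup I_{j-1}$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $g_0,\dots,g_j$.

\medskip\noindent\textbf{The iteration:}
Lemma \ref{lem:first} provides $\nu_0$ and $r_1$. Given the $\mathcal F_{j-1}$-measurable vectors $\nu_{j-1}$ and $r_j$, where $1\le j\le J$, define
\[
z_j(i)=\frac{r_j(i)}{M_j(i)},\qquad u_j=\Phi(g_j)z_j,\qquad\nu_j=\nu_{j-1}+\Pi u_j .
\]
The error of round $j$ is $d_j(i)=X_1+X_2+X_3+X_4$, where
\begin{align*}
X_1&=\ip{Q_ig_j,\nu_{j-1}},&X_2&=\ip{Q_ig_j,u_j}-r_j(i),\\
X_3&=-M^{-1}\ip{Q_ig_{\le j},\one}\ip{\one,u_j},&X_4&=\ip{Q_i\tilde g_{<j},u_j}.
\end{align*}
The next correction is
\[
r_{j+1}(i)=\xi_i\,t_j\big(d_j(i)/t_j\big)^q .
\]
By induction $r_j$ has degree at most $D_j=(2q)^{j-1}\lceil m\rceil$, because $d_j$ then has degree at most $D_j+2\le2D_j$. By \eqref{part},
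\begin{equation}\label{z}
\|z_j\|_2\le\frac{2\|r_j\|_2}{\rho_jM}.
\end{equation}

On the event $\{\tilde b=b\}$ the definitions give
\[
\Phi(g_{\le j})^*\nu_j=\Phi(g_{\le j-1})^*\nu_{j-1}+r_j+d_j .
\]
Moreover $g_{\le J}=b$ and $\mu\ip{\one,\nu_J}=\mu\ip{\one,\nu_0}=-\tau$. On this event, therefore,
\[
A^*\nu_J=\big(\Phi(g_0)^*\nu_0+r_1-\tau\one\big)+\sum_{j=1}^J(d_j+r_{j+1})-r_{J+1}.
\]
Lemma \ref{lem:first} i) and \eqref{poly} now show that
\begin{equation}\label{margin}
\xi_i(A^*\nu_J)_i\ge\tfrac34\gamma-\|r_{J+1}\|_2\qquad\text{for all $i$, on }\{\tilde b=b\}.
\end{equation}
It remains to prove that the corrections decrease. In the next three estimates $p\ge2$ is even and $G\in\mathcal F_{j-1}$. We apply Theorem \ref{tools} to $g_j$, conditionally on $\mathcal F_{j-1}$.

\medskip\noindent\textbf{Estimation of $X_1$:}
The vector $Q_ig_j$ is supported on a fixed set of at most $2\rho_jM$ positions. Hence
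\begin{equation}\label{X1}
\mom{X_1}_{p,G}\le C\sqrt{p\rho_jM}\,\max_l\mom{\nu_{j-1}(l)}_{p,G}.
\end{equation}

\medskip\noindent\textbf{Estimation of $X_2$ and $X_3$:}
Each entry of $u_j$ is a linear form in $g_j$ whose coefficient vector is a shift of $z_j$. Thus
\begin{equation}\label{u}
\mom{u_j(l)}_{p,G}+\mom{(\Pi u_j)(l)}_{p,G}\le C\sqrt p\,\mom{z_j}_{p,G}.
\end{equation}
The quadratic form $\ip{Q_ig_j,u_j}=\sum_{l\in\Theta}\sum_{i'}z_j(i')g_j(i-l)g_j(i'-l)$ has conditional mean $M_j(i)z_j(i)=r_j(i)$. Its matrix has Hilbert--Schmidt norm, and hence operator norm, at most $\sqrt M\|z_j\|_2$. For $X_3$ we use Cauchy--Schwarz, \eqref{u} and $\mom{\ip{Q_ig_{\le j},\one}}_{2p}\le C\sqrt{pM}$. Together,
\begin{equation}\label{X23}
\mom{X_2}_{p,G}+\mom{X_3}_{p,G}\le Cp\sqrt M\,\mom{z_j}_{2p,G}.
\end{equation}

\medskip\noindent\textbf{Estimation of $X_4$:}
With $T=(i-\Theta)\cap(I_0\cup\dots\cup I_{j-1})$ we have $X_4=\sum_vg_j(v)\,(\tilde b_T*z_j)(v+i)$. The coefficients are $\mathcal F_{j-1}$-measurable, so
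\begin{equation}\label{X4}
\mom{X_4}_{p,G}\le C\sqrt p\,\mom{\tilde b_T*z_j}_{p,G}.
\end{equation}

\medskip\noindent\textbf{A rough bound on the whole probability space:}
Lemma \ref{lem:degree} ii) needs a bound for $\mom{z_j}_2$, but only the logarithm of this bound matters. For even $p$ let
\[
B_j(p)=\max\Big(1,\ M^{-1/2}\mom{r_j}_p,\ M^{1/2}\max_l\mom{\nu_{j-1}(l)}_p\Big).
\]
Take for $G$ the whole space. Then \eqref{z}, \eqref{X1}, \eqref{X23}, \eqref{X4} and Lemma \ref{lem:degree} i) give
\[
\mom{d_j(i)}_p\le Cp^2D_j\rho_j^{-1}B_j(2p).
\]
Using $N\le Me^{m/2}$ for $r_{j+1}$ and \eqref{u} for $\nu_j$, we obtain
\[
B_{j+1}(p)\le e^m\Big(C(qp)^2D_j\,\rho_j^{-1}t_j^{-1}B_j(2qp)\Big)^q .
\]
Hence $\log B_{j+1}(p)\le q\log B_j(2qp)+C2^jmp$. Lemma \ref{lem:first} iii) gives $\log B_1(p)\le Cmp$. With $C_2=2q^2+C$, induction on $j$ yields
\begin{equation}\label{rough}
\log B_j(p)\le C_2^{\,j}\,mp\qquad\text{for all even }p .
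\end{equation}

\medskip\noindent\textbf{Decay of the corrections:}
For $1\le j\le J+1$ let
\[
G_j=\big\{\|r_a\|_2\le\rho_a^2\sqrt M\text{ for }a=1,\dots,j\big\}\in\mathcal F_{j-1}.
\]
Lemma \ref{lem:first} ii) gives $\Prb(G_1)\ge1-e^{-cm}$. Let $j\le J$. On $G_j$ we have $\|z_a\|_2\le\zeta_a:=2\rho_a/\sqrt M$ for all $a\le j$. By \eqref{u} and Lemma \ref{lem:first} iii),
\[
\sqrt M\,\mom{\nu_{j-1}(l)}_{2q,G_j}\le C+C\sum_{a<j}\rho_a\le C .
\]
By \eqref{z} we have $\mom{z_j}_2\le\zeta_j\rho_j^{-2}B_j(2)$. In view of \eqref{rough}, Lemma \ref{lem:degree} ii) applies with $\zeta=\zeta_j$, $p=2q$ and an integer $L$ such that $D_j+2q+L\le C^jm$. Inserting these bounds into \eqref{X1}, \eqref{X23} and \eqref{X4} gives
\[
\mom{d_j(i)}_{2q,G_j}\le C\rho_j^{1/2}+C^jm\,\rho_j\le t_j\,\rho_j^{1/3}.
\]
The last inequality holds for all $j\ge1$ at once when $m$ is large, because $\rho_j^{-1/6}=\exp(2^{j-1}\alpha m/6)$. Since $N\le Me^m\le M\rho_j^{-1/\alpha}$, the choice of $q$ yields
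\[
\E\big[\one_{G_j}\|r_{j+1}\|_2^2\big]\le N\rho_j^{2q/3}\le M\rho_j^9=\rho_j\cdot M\rho_{j+1}^4 .
\]
Thus $\Prb(G_j\setminus G_{j+1})\le\rho_j$, and $\Prb(G_{J+1})\ge1-e^{-cm}-2\rho_1$.

\medskip\noindent\textbf{Conclusion:}
On $G_{J+1}$ we have $\|r_{J+1}\|_2\le\gamma/4$. Also $\Prb(\tilde b\ne b)\le2Ne^{-cM}\le2ke^{m/2-ckm}\le e^{-m}$. So \eqref{margin} gives the margin $\gamma/2$ with the required probability. Finally, \eqref{u} gives
\[
\mom{\nu_J-\nu_0}_{2,G_{J+1}}\le C\sqrt M\sum_j\zeta_j\le C\rho_1 .
\]
Hence $\|\nu_J-\nu_0\|_2\le1/\sqrt m$ outside a further event of probability at most $Cm\rho_1^2$. Together with Lemma \ref{lem:first} ii), this shows that $\nu=\nu_J$ has all the stated properties, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:exist} with $k'=\max(k,C_0)$ in place of $k$. We work on $\Z_N$ in the circulant case and on $\Z_{2N-1}$ in the Toeplitz case. If $C$ in \eqref{cond} is large, then
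\[
\frac M{k'}\ge\max\Big(C_0,\ (2+\delta)\log\frac{2N}{k'},\ \frac1c\log\frac1\varepsilon\Big).
\]
This is immediate for $k\ge C_0$. For $1\le k<C_0$ it follows from $M\ge C\log(2N/\varepsilon)$. In the Toeplitz case we keep only the inequalities with $i\in[N]$. By Proposition \ref{prop:cert}, with probability at least $1-\varepsilon$,
\[
\|x-x_0\|_1\le\frac6\gamma\sqrt{\frac{k'}M}\,\|A(x-x_0)\|_2\qquad\text{for all }x\in[0,1]^N .
\]
This proves Part i). Part ii) follows because $\|Ax_*-y\|_2\le\|Ax_0-y\|_2\le\eta$, so that $\|A(x_*-x_0)\|_2\le2\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

In this section $b$ is standard Gaussian on $\Z_N$ or $\Z_{2N-1}$, and constants depend only on $\delta$. We keep $S$, $Q_i$, $P_i$ and $K$, and write $a_i=Q_ib$ and $\mathcal I=[N]\setminus S$. To cover the last assertion of the theorem as well, let
\[
\beta\in\{0,1/\mu\},\qquad k=s+\beta^2,\qquad\lambda=\log(N/k).
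\]
The conclusions survive the deletion of rows. We may therefore enlarge $\Theta$ so that $M=\lfloor(2-\delta)k\lambda\rfloor$, a number smaller than $N$.

For a probability vector $v$ supported on $\mathcal I$, the identity $\mu\beta^2=\beta$ gives
\begin{equation}\label{kernel}
A(kv-\one_S)=k\Big(\sum_{i\in\mathcal I}v_ia_i-\theta_*\Big),\qquad\text{where}\quad\theta_*=\frac{Kb-\beta\one}k .
\end{equation}
So we ask whether $\theta_*$ lies in, or close to, the convex hull $\mathcal C$ of $\{a_i:i\in\mathcal I\}$. For independent points, thresholds of this kind are classically located by large deviations \cite{DFM}. We use a truncated exponential tilt, and handle the dependence between the columns with the following known results.

\begin{theorem}\label{tools2}
Let $b$ be standard Gaussian. Let $U$ be a smooth vector field and $F$ a smooth function, both with derivatives of polynomial growth.
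\begin{enumerate}
\item \cite[Proposition 1.3.1]{Nua} $\E(\ip{U(b),b}-\operatorname{div}U(b))^2\le\E\|U(b)\|_2^2+\E\|\nabla U(b)\|_{\HS}^2$.
\item \cite{Pis} $\E|F(b)-\E F(b)|\le\sqrt{\pi/2}\;\E\|\nabla F(b)\|_2$.
\item \cite{KMR} Let $\Psi$ be a partial circulant matrix generated by $b$, with $N'$ columns and any fixed set of $M'\ge Ct\log^4N'$ rows. With probability at least $1-1/N'$, all $t$-sparse $x$ satisfy $\frac12M'\|x\|_2^2\le\|\Psi x\|_2^2\le\frac32M'\|x\|_2^2$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:tilt}
Let $1\le\kappa\le1+\delta/8$ and $\lambda\ge C$. With probability at least $1-e^{-c\lambda}$ there is a probability vector $v$ on $\mathcal I$ with $\|v\|_\infty\le1/k$ and $\|\sum_iv_ia_i-\kappa\theta_*\|_2\le e^{-c\lambda}$.
\end{lemma}

\begin{proof}
All sums over $i$ run over $\mathcal I$. Put $\theta=\kappa\theta_*$, $W=\kappa K/k$ and, in this proof, $m=\kappa^2M/k$. Then $\lambda/2\le m\le(2-\delta/2)\lambda$, and so $\lambda\ge(1/2+\delta/8)m$. With $\Lambda=e^{(1/2+\delta/16)m}$ we get
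\begin{equation}\label{room}
k\Lambda/N\le e^{-\delta m/16},\qquad M\Lambda/N\le me^{-\delta m/16}.
\end{equation}
Let $h_i=\|WP_i\|_{\HS}$. By \eqref{K},
\[
\E\|\theta\|_2^2=m,\qquad\|W\|^2\le2,\qquad\|W\|_{\HS}^2\le m,\qquad\sum_ih_i\le\sqrt{NMm}.
\]
The vector $\theta_i=\theta-WP_ib$ is independent of $a_i$, and $\E\|\theta_i\|_2^2\le m$. Define
\[
Y_i=\ip{\theta_i,a_i}-\tfrac12\|\theta_i\|_2^2,\qquad\E^{(i)}[X]=\E[e^{Y_i}X].
\]
Under the tilted law, $\theta_i$ keeps its distribution, and $a_i-\theta_i$ is standard Gaussian and independent of $\theta_i$. As a function of $b$,
\begin{equation}\label{gradY}
\nabla Y_i=Q_i^*\theta_i+(I-P_i)W^*(a_i-\theta_i).
\end{equation}
Since $P_ib=Q_i^*a_i$, it follows that
\begin{equation}\label{tilted}
\E^{(i)}\|\nabla Y_i\|_2^2\le2m,\qquad\E^{(i)}\|WP_ib\|_2\le(1+\sqrt m)h_i,\qquad\E^{(i)}\|P_iW^*(a_i-\theta_i)\|_2\le h_i .
\end{equation}

\medskip\noindent\textbf{The weights:}
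Let $\psi(x)=e^x/(1+e^x/\Lambda)$. Then
\[
0\le\psi\le\min(e^x,\Lambda),\qquad\psi'=\psi(1-\psi/\Lambda),\qquad e^x-\psi=e^x\psi/\Lambda .
\]
Put $\pi_i=\E^{(i)}\psi(Y_i)/\Lambda$, so that $\E\psi(Y_i)=1-\pi_i$. For small $t>0$ we have $\psi(x)/\Lambda\le(e^x/\Lambda)^t$. The vector $\theta_i$ is Gaussian with covariance at most $2I$. With $t'=t+t^2$, the formula for the Laplace transform of a squared Gaussian gives
\[
\pi_i\le\Lambda^{-t}\,\E e^{(1+t)Y_i}=\Lambda^{-t}\,\E e^{t'\|\theta_i\|_2^2/2}\le\Lambda^{-t}\exp\Big(\frac{t'm}{2(1-2t')}\Big)\le e^{-cm},
\]
if $t$ is a sufficiently small multiple of $\delta$.

\medskip\noindent\textbf{Estimation of the weighted sum:}
For $f\in\{\psi,\psi'\}$ let $\Sigma_f=\sum_if(Y_i)(a_i-\theta)$. Both choices satisfy $|f|,|f'|\le\psi$ and $|f-f'|\le2\psi^2/\Lambda$. Write
\[
\Sigma_f=\sum_i\big(f(Y_i)a_i-f'(Y_i)\theta_i\big)+\sum_i(f'-f)(Y_i)\,\theta_i-\sum_if(Y_i)\,WP_ib .
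\]
The $l$-th entry of the first sum equals $\ip{U,b}-\operatorname{div}U$, where the field $U$ has the entry $f(Y_i)$ at position $i-l$ for $i\in\mathcal I$ and is zero elsewhere. By Theorem \ref{tools2} i), the bound $\psi^2\le\Lambda e^x$ and \eqref{tilted}, the expected squared norm of the first sum is at most
\[
M\sum_i\E\,\psi(Y_i)^2\big(1+\|\nabla Y_i\|_2^2\big)\le MN\Lambda(1+2m).
\]
The expected norm of the second sum is at most $2\sum_i\E^{(i)}[\Lambda^{-1}\psi(Y_i)\|\theta_i\|_2]\le2\sum_i\sqrt{\pi_im}$. That of the third is at most $(1+\sqrt m)\sqrt{NMm}$. By \eqref{room} we conclude that
\begin{equation}\label{Sigma}
\E\|\Sigma_f\|_2\le Ne^{-cm}.
\end{equation}

\medskip\noindent\textbf{Estimation of the total weight:}
Let $F=\sum_i\psi(Y_i)$. As $|\mathcal I|\ge N/2$, we have $\E F\ge N/3$. By \eqref{gradY},
\[
\nabla F=\sum_i\psi'(Y_i)Q_i^*\theta+W^*\Sigma_{\psi'}+\sum_i\psi'(Y_i)\big[(W^*-Q_i^*)WP_ib-P_iW^*(a_i-\theta_i)\big].
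\]
By Young's inequality the first sum has norm at most $\|\theta\|_1(\sum_i\psi(Y_i)^2)^{1/2}$, whose expectation is at most $\sqrt{MmN\Lambda}$. The other two terms are controlled by \eqref{Sigma} and \eqref{tilted}. Theorem \ref{tools2} ii) therefore gives $\E|F-\E F|\le Ne^{-cm}$.

By Markov's inequality, after decreasing $c$, we have $F\ge N/4$ and $\|\Sigma_\psi\|_2\le Ne^{-cm}/4$ with probability at least $1-e^{-cm}$. Take $v_i=\psi(Y_i)/F$. Then $\sum_iv_ia_i-\theta=\Sigma_\psi/F$, and $v_i\le4\Lambda/N\le1/k$ by \eqref{room}.
\end{proof}

To pass from an approximate solution to an exact one we show that $\mathcal C$ contains a small ball. This is a weak, one-sided form of the quotient property \cite{Woj}.

\begin{lemma}\label{lem:ball}
Let $N\ge C$ and $N/M\ge C\log^8N$. With probability at least $1-2/N-\sqrt{M/N}$, the set $\mathcal C$ contains the Euclidean ball of radius $c/\log^2N$ about the origin.
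\end{lemma}

\begin{proof}
For a unit vector $\nu\in\R^\Theta$ let $w=(\ip{\nu,a_i})_{i\in\mathcal I}$. By separation it suffices to show that $\max_iw_i\ge c/\log^2N$ for all $\nu$. With the stated probability, the following three bounds hold for all $\nu$ at once.

First, $w$ is the image of an $M$-sparse unit vector under a partial circulant matrix with row set $\mathcal I$. So $\|w\|_2^2\ge N/4$ by Theorem \ref{tools2} iii). Second, apply that theorem to a superset of $\Theta$ with $\lfloor N/12\rfloor$ elements and to $t=\lceil cN/\log^4N\rceil$. Any $t$ columns $a_i$ then form a matrix of squared norm at most $N/8$, so the squares of any $t$ entries of $w$ sum to at most $N/8$. Third, $\E\|\sum_ia_i\|_2^2\le MN$, so $|\sum_iw_i|\le N(M/N)^{1/4}$ by Markov's inequality.

Remove the $t$ entries of $w$ of largest modulus. The remaining entries have modulus at most $\sqrt{N/(8t)}\le C\log^2N$, and their squares sum to at least $N/8$. Hence $\|w\|_1\ge cN/\log^2N$. The claim follows from $2N\max_iw_i\ge\|w\|_1-|\sum_iw_i|$, which holds whenever the right-hand side is positive.
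\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Below, the sign $\pm$ is $+$ if $x_0=\one_S$ and $-$ if $x_0=\one-\one_S$.

For \textbf{Part i)} take $\beta=1/\mu$, and take $v$ from Lemma \ref{lem:tilt} with $\kappa=1$. The point $x=x_0\pm(kv-\one_S)$ lies in the cube, and $\|x-x_0\|_1=k+s$. By \eqref{kernel}, $\|Ax-Ax_0\|_2\le ke^{-c\lambda}$.

For \textbf{Part ii)} take $\kappa=1+\delta/8$. Lemma \ref{lem:tilt} gives $\kappa\theta_*+r\in\mathcal C$ for some $r$ with $\|r\|_2\le e^{-c\lambda}$. If $N/k\ge(\log N)^C$ with $C$ large, then Lemma \ref{lem:ball} applies and gives $-r/(\kappa-1)\in\mathcal C$. Hence
\[
\theta_*=\frac1\kappa(\kappa\theta_*+r)+\frac{\kappa-1}\kappa\cdot\frac{-r}{\kappa-1}\in\mathcal C .
\]
Write $\theta_*=\sum_iv_ia_i$ with a probability vector $v$ on $\mathcal I$. Then $x=x_0\pm(v-\one_S/k)$ lies in the cube and differs from $x_0$, and $Ax=Ax_0$ by \eqref{kernel}. If $\beta=0$, the entries of $x-x_0$ sum to zero, so $\|x\|_1=\|x_0\|_1$. The failure probabilities add up to at most $e^{-c\lambda}$, after decreasing $c$.
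\end{proof}

\begin{remark}\label{rem:periodic}
The constant $2$ is optimal for exact recovery at linear sparsity as well. Consider the Gaussian circulant matrix with $N=s\bar N$ and $k\le2s$. Let $x_0$ be the indicator of the subgroup $\bar N\Z_N$, and let $\Theta$ be a union of cosets of this subgroup. On $\bar N$-periodic vectors, $A$ acts as a biased Gaussian partial circulant matrix on $\Z_{\bar N}$ with $M/s$ rows, mean $s\mu$ and variance $s\sigma^2$. The signal becomes $1$-sparse, and the parameter \eqref{defk} becomes $k/s\le2$. The logarithmic condition in Theorem \ref{thm:lower} ii) holds for the reduced problem as soon as $\bar N$ exceeds a constant. So for $M\le(2-\delta)k\log(N/k)$, uniqueness in \eqref{LS} fails with probability at least $1-(k/N)^c$, however large $s$ is.
\end{remark}

\section{Outlook and Future Work}

We have determined, to first order, the number of biased circulant or Toeplitz measurements needed to recover a fixed binary signal stably. The upper bound covers all sub-Gaussian generators. The lower bound is proved only for Gaussian ones. For general $\Theta$ and $x_0$ with $N/k$ below a power of $\log N$, we have proved instability but not the failure of uniqueness. It would be interesting to remove these two restrictions. We close with two examples which show where Theorem \ref{thm:main} cannot be extended.

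First, the theorem does not hold for all signals simultaneously, so it cannot be derived from a restricted isometry or null space property. Let $A$ be the Gaussian circulant matrix with $N$ even and $\Theta=2\Z_N$. Put $\chi_\omega(i)=e^{2\pi\mathrm i\omega i/N}$ and $\hat b_\omega=\sum_vb_v\chi_\omega(v)$. For $0<\omega<N/4$ the vectors
\[
h_\omega=\chi_\omega-\frac{\hat b_\omega}{\hat b_{\omega+N/2}}\,\chi_{\omega+N/2}
\]
lie in the complex kernel of $A$. The quotients are independent, and each is a ratio of two independent complex Gaussians of equal variance. Fix $d\ge2$. With probability tending to one as $N\to\infty$, there is a power $\omega\le\sqrt N$ of $d$ for which the quotients at $\omega,2\omega,\dots,(d-1)\omega$ all have modulus at most $1/(4d)$. The kernel vector $h=-2\operatorname{Re}\sum_{j=1}^{d-1}(1-j/d)h_{j\omega}$ then satisfies $h(i)\ge1/2-F_d(\omega i/N)$, where $F_d(x)\le1/(4d\dist(x,\Z)^2)$ is the Fej\'er kernel. So $h$ has at most $(\sqrt{2/d}+o(1))N$ negative entries, and the indicator of these entries is not the unique solution of \eqref{LS}. Since $d$ is arbitrary, $N/2$ measurements do not give uniform recovery at any linear sparsity.

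Second, it is asked in \cite{Kei} whether about $N/2$ measurements suffice at every sparsity. For arbitrary $\Theta$ and $x_0$ this cannot hold with probability tending to one. Let $3$ divide $N$, and let $\Theta$ consist of the $2N/3$ indices not divisible by $3$. The circulant matrix $A$ maps the $3$-periodic vectors into a space of dimension two, so it has a nonzero $3$-periodic kernel vector. After a change of sign, this vector is negative on at most one residue class. Hence one of the four signals $0$ and $\one_{j+3\Z_N}$, $j=0,1,2$, is not recovered by \eqref{LS} with probability at least $1/4$. The experiments in \cite{Kei} use random $\Theta$ and random supports, and the example does not apply to that setting.

\end{document}
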